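# A Sharp Identification Threshold for the Functional Accelerated Failure Time Model with Delayed Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the functional accelerated failure time model with delayed entry, identification of the regression parameters requires the log-hazard of the error to vary. We determine how much variation is needed. Let the log-hazard have smoothness $\kappa\ge3$ and $L_2$-distance at least $\rho$ from the constants. Let the slope have smoothness $\omega\ge1$, let the $j$th covariance eigenvalue be at most $j^{-2\nu}$ with $\nu>1/2$, and put $s=\omega+\nu$. We assume bounded covariates satisfying a moment equivalence, a Lipschitz at-risk probability bounded away from zero on a long enough window, and a quantitative form of non-periodicity. The minimax risk then changes abruptly at
$$\rho_n=n^{-2\kappa/(4\kappa+1+1/s)}.$$
Below a constant multiple of $\rho_n$, no estimator of the scalar coefficient is asymptotically better in the worst case than one that ignores the data, even where the semiparametric information diverges polynomially. From a larger multiple of $\rho_n$ up to a small constant, the minimax risk for the scalar and functional coefficients jointly is of order $(n\rho^2)^{-s/(2s+1)}$. If either the hazard or the slope is known, polynomially less variation suffices for consistency.

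## 1 Introduction

Survival studies often record a curve for each subject along with scalar covariates. Optimal rates for the coefficient of such a curve are known in linear regression (Crambes, Kneip, and Sarda, 2009; Cai and Yuan, 2012) and in the Cox model (Qu, Wang, and Wang, 2016). Liu et al. (2024) studied the functional accelerated failure time (FAFT) model
$$T=\alpha_0^\top X+\int_0^1\beta_0(t)Z(t)\,dt+\varepsilon,\tag{1}$$
in which $\varepsilon$ has an unknown log-hazard $g_0$. The coefficients enter the likelihood inside $g_0$, so the parameters are bundled in the sense of Ding and Nan (2011).

Liu et al. assume that $g_0$ is non-constant and non-periodic. With the best choice of knots, their rate bound is the slower of $n^{-\omega/(2\omega+1)}$ and $n^{-\kappa/(2\kappa+1)}$, where $\omega$ and $\kappa$ are the smoothness indices of $\beta_0$ and $g_0$. They also give an efficiency theorem for $\alpha_0$. These results concern a fixed $g_0$. We ask how far such guarantees can be extended toward the constant hazards that they exclude.

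The natural setting for this question is delayed entry. The criterion analyzed in the appendix of Liu et al. accumulates hazard from a starting time that does not move with the parameter, as a likelihood conditional on entry does. Accordingly, their information matrix vanishes when $g_0$ is constant. Delayed entry also arises when the curve is recorded during follow-up, because only subjects who outlast the recording can be enrolled.

For scalar covariates and a fixed hazard, Lai and Ying (1991) and Matthews and Nan (2025) treat this sampling scheme. Andrews and Cheng (2012) and Yang and Wu (2026) study weak identification when the unidentified parameter is finite-dimensional. Bu et al. (2026) consider weak instruments in an accelerated failure time model, and Lin, Zhao, and Liu (2018) obtain detection boundaries for sparse single-index models. The closest precursor of our exponent is the detection of a smooth signal in one of many independent channels (Ingster and Lepski, 2003). Abrupt changes of risk are known in sparse regression (Reeves, Xu, and Zadik, 2019). We know of no earlier threshold or uniform rate for nearly constant hazards in (1).

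Two difficulties arise. First, the candidate slopes act as dependent channels, and their number grows with the frequency at which $g_0$ oscillates. Second, near the threshold the whole variation of $g_0$ is smaller than the usual estimation error $n^{-\kappa/(2\kappa+1)}$, so we cannot start from an accurate estimate of the hazard.

Under the conditions of Section 3, we obtain three results.

1. We prove that uniformly consistent estimation is impossible below a multiple of $\rho_n$, already for one fixed design with a common entry time (Theorem 1).
2. We construct an estimator that attains the minimax rate above a multiple of $\rho_n$ without knowing $\rho$ (Theorems 1 and 2). For fixed $g_0$, its rate is faster than the bound of Liu et al. and does not involve $\kappa$.
3. We show that knowing either $\beta_0$ or $g_0$ lowers the threshold polynomially (Theorem 3). The bundled problem is therefore strictly harder than both of its parts.

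Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

## 2 Estimation Method

Write $U=(X,Z)$ with $X\in\mathbb R^p$, $\theta=(\alpha,\beta)$ and $\mu(U,\theta)=\alpha^\top X+\int_0^1\beta Z$. A subject has an entry time $V$ and a censoring time $W>V$. Given $(U,V,W)$, the failure time exceeds $V$ and has hazard $\lambda_0\{t-\mu(U,\theta_0)\}$ at $t>V$. We observe $n$ independent copies of $(U,V,Y,\Delta)$, where $Y=\min(T,W)$ and $\Delta=I(T\le W)$. The value $V=-\infty$ is allowed and gives ordinary right censoring.

Let $\|\cdot\|_{(\omega)}$ be the Hölder norm of order $\omega$, based on derivatives up to order $\lceil\omega\rceil-1$. For an interval $I$, let $\|\cdot\|_I$ be the $L_2(I)$-norm. Fix $B>0$ and an interval $[a,b]$ with $b-a>8B$, on which $\lambda_0=e^{g_0}$. Put
$$\Theta=\{\theta:|\alpha|\le B/2,\ \|\beta\|_{(\omega)}\le B/2\},\qquad J_1=[a+2B,b-2B],\qquad J=[a+4B,b-4B].$$
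The covariates will be scaled so that $|\mu(U,\theta)|\le B$ on $\Theta$. As in Liu et al., errors are measured by
$$\|\theta\|=|\alpha|+\|\beta\|_C,\qquad \|\beta\|_C^2=E\Big(\int_0^1\beta Z\Big)^2 .$$

The estimator compares subjects in pairs, a device used for truncated regression by Bhattacharya, Chernoff, and Yang (1983). For a trial value $\theta$, let $r=Y-\mu(U,\theta)$ and $\underline r=V-\mu(U,\theta)$. Primes refer to the second member of the pair. Define
$$(\sigma_\theta,e_\theta)=\begin{cases}(1,r),&\Delta=1,\ r\in J_1,\ \underline r'<r<r',\\(-1,r'),&\Delta'=1,\ r'\in J_1,\ \underline r<r'<r,\end{cases}$$
and $\sigma_\theta=0$ otherwise.

Let $\pi(t\mid U)=P\{V<t+\mu(U,\theta_0)\le Y\mid U\}$ be the at-risk probability. With $M=\mu(U,\theta-\theta_0)$, put
$$\Pi(t)=\pi(t+M\mid U)\,\pi(t+M'\mid U'),\qquad D(t)=\lambda_0(t+M)-\lambda_0(t+M').$$
Given $(U,U')$, the subdensity of $e_\theta$ is $\Pi(t)\lambda_0(t+M)$ on $\{\sigma_\theta=1\}$ and $\Pi(t)\lambda_0(t+M')$ on $\{\sigma_\theta=-1\}$. Hence, for bounded $f$,
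$$E\{\sigma_\theta f(e_\theta)\mid U,U'\}=\int_{J_1}f\,\Pi\,D .\tag{2}$$
This vanishes at $\theta=\theta_0$ whatever the entry and censoring laws are.

With $s$ and $\kappa$ as in Section 3, set
$$L=\lceil n^{2/(4\kappa+1+1/s)}\rceil,\qquad \epsilon_n=n^{-s/(2s+1)} .$$
Let $\Psi(t)\in\mathbb R^L$ be the orthonormal histogram basis on $L$ equal cells of $[a,b]$. Let $\chi_e$ be the function $t\mapsto I(t\le e)$ on $J_1$, minus its average over $J_1$. For $\theta,\vartheta\in\Theta$, define
$$F(\theta,\vartheta)=\sigma_\theta\big[\Psi\{e_\theta+\mu(U,\theta-\vartheta)\}-\Psi\{e_\theta+\mu(U',\theta-\vartheta)\}\big],$$
$$G(\theta,\vartheta)=\sigma_\theta\,\mathrm{sgn}\{\mu(U-U',\theta-\vartheta)\}\,\chi_{e_\theta}.$$
The statistic $F$ detects gross misalignment of the hazards, and $G$ refines an approximate alignment.

Divide the sample into four batches of $\lfloor n/8\rfloor$ disjoint pairs, with averages $\mathbb P_0,\dots,\mathbb P_3$. Put $\|\theta\|_n=\mathbb P_0|\mu(U,\theta)|$. Let $\mathcal N(\epsilon)$ be a maximal subset of $\Theta$ whose points are more than $\epsilon$ apart in $\|\cdot\|_n$, chosen greedily from a fixed dense sequence. The algorithm uses a small constant $\eta>0$. Its comparison of points in a net follows Birgé (1983).

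**Algorithm 1.**

*Step 1.* For $\theta\in\mathcal N_1=\mathcal N(1/L)$, compute
$$Q(\theta)=\max_{\vartheta\in\mathcal N_1}\{\mathbb P_1F(\theta,\vartheta)\}^\top\{\mathbb P_2F(\theta,\vartheta)\}.$$

*Step 2.* Set $\hat\rho^2=\max_{\mathcal N_1}Q$ and $\mathcal S=\{\theta\in\mathcal N_1:Q(\theta)\le\eta\hat\rho^2\}$. Set $\hat\epsilon=\max\{\epsilon_n,(n\hat\rho^2)^{-s/(2s+1)}\}$ and $\mathcal N_2=\mathcal N(\hat\epsilon)$.

*Step 3.* Among the points of $\mathcal N_2$ within $\|\cdot\|_n$-distance $\hat\epsilon+1/L$ of $\mathcal S$, let $\hat\theta_n$ minimize $\max_{\vartheta\in\mathcal N_2}\|\mathbb P_3G(\theta,\vartheta)\|_{J_1}$.

If $\hat\rho^2\le0$ or there is no candidate in Step 3, set $\hat\theta_n=0$.

## 3 Theoretical Results

The variation of a log-hazard and its modulus of continuity are
$$\rho(g)=\min_{c\in\mathbb R}\|g-c\|_{[a,b]},\qquad w_g(u)=\sup_{0\le h\le\min(u,b-a)}\|g(\cdot+h)-g\|_{[a,b-h]}.$$
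Fix $\omega\ge1$, $\kappa\ge3$, $\nu\ge1/2$, $K\ge2$ and $\gamma\in(0,1)$, and put $s=\omega+\nu$. We use four conditions.

**(C1)** $\theta_0\in\Theta$, and $\|g_0\|_{(\kappa)}\le K$ on $[a,b]$.

**(C2)** $X$ and $Z$ are centered, $|X|\le1$ and $\|Z\|_{[0,1]}\le1$. The $j$th eigenvalue of the covariance of $Z$ is at most $j^{-2\nu}$. Moreover, $E|\mu(U,\theta)|\ge\gamma\|\theta\|$ for all $\theta\in\mathbb R^p\times L_2[0,1]$.

**(C3)** Almost surely, $\pi(\cdot\mid U)$ is $K$-Lipschitz and at least $\gamma$ on $[a,b]$.

**(C4)** $\|g_0(\cdot+h)-g_0\|_J\ge\gamma\,w_{g_0}(|h|)$ for $|h|\le4B$.

Condition (C1) has the smoothness ranges of Liu et al. The eigenvalue bound in (C2) is automatic for $\nu=1/2$. The last part of (C2) excludes collinearity of $X$ with $Z$, and adds an equivalence of first and second moments that they do not assume. Condition (C3) plays the role of their follow-up and smoothness conditions (A3) and (A7).

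Condition (C4) says that no shift is much closer to being a period than the shorter shifts are. It is unchanged when $g_0$ is multiplied by a nonzero constant. Thus $\gamma$ quantifies non-periodicity, while $\rho(g_0)$ quantifies non-constancy.

The information matrix of Liu et al. (2024, Proposition 1) is given by
$$x^\top I(\alpha_0)x=\inf_{\beta,\phi}E\big[\Delta\{\dot g_0(r_0)\,\mu(U,(x,\beta))-\phi(r_0)\}^2\big],\qquad r_0=Y-\mu(U,\theta_0).$$
Our lower bound on it uses only the failures with $r_0\in[a,b]$.

**Proposition 1.** (i) Suppose that $g_0$ satisfies (C1) and is non-constant on $J$, and that no $0<|h|\le4B$ gives $g_0(\cdot+h)=g_0$ on $J$. Then (C4) holds for some $\gamma>0$.

(ii) Under (C1)–(C3), the smallest eigenvalue of $I(\alpha_0)$ is at least $\gamma^3e^{-K}\|\dot g_0\|_{[a,b]}^2$.

Let $\mathcal P(\rho)$ be the set of models satisfying (C1)–(C4) with $\rho(g_0)\ge\rho$, and define
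$$R_n(\rho)=\inf_{\hat\theta}\sup_{\mathcal P(\rho)}E\|\hat\theta-\theta_0\|,\qquad \rho_n=n^{-2\kappa/(4\kappa+1+1/s)}.$$

The lower bounds use the following *reference design*, defined for $\nu>1/2$. The entry and censoring times are $V=a-2B$ and $W=b+2B$. The coordinates of $X$ are independent and uniform on $\{\pm p^{-1/2}\}$. Independently of $X$,
$$Z=\Big(\sum_{j\ge1}j^{-2\nu}\Big)^{-1/2}\sum_{j\ge1}j^{-\nu}Z_j\phi_j,$$
where the $Z_j$ are independent and uniform on $[-1,1]$, $\phi_1=1$ and $\phi_{j+1}(t)=\sqrt2\cos(j\pi t)$. Liu et al. simulate curves with the same basis and scores.

**Theorem 1 (Lower bounds).** Let $\nu>1/2$ and $\gamma\le\gamma_0$, where $\gamma_0>0$ depends only on $p,a,b,B$. There is $c_*>0$ such that the following hold.

(i) We have
$$\lim_{n\to\infty}\inf_{\hat\alpha}\sup_{\mathcal P(c_*\rho_n)}E|\hat\alpha-\alpha_0|=\frac B2,\qquad \liminf_{n\to\infty}\inf_{\hat\beta}\sup_{\mathcal P(c_*\rho_n)}E\|\hat\beta-\beta_0\|_C>0 .$$
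Both statements remain true when the suprema are restricted to models with the reference design in which every eigenvalue of $nI(\alpha_0)$ is at least $c_*n^{(5+1/s)/(4\kappa+1+1/s)}$.

(ii) For large $n$ and $\rho_n\le\rho\le c_*$, we have $R_n(\rho)\ge c_*(n\rho^2)^{-s/(2s+1)}$. This holds even if $g_0$ and the design are known.

The value $B/2$ is the maximal risk of the estimator $\hat\alpha=0$. In part (i), the data are therefore asymptotically useless, although the information bound gives a polynomially small standard error.

**Theorem 2 (Upper bound).** Let $\nu\ge1/2$. There are $\eta,C_*,C$ and $n_0$, depending only on the constants in the conditions, such that for $n\ge n_0$ and every model in $\mathcal P(C_*\rho_n)$,
$$E\|\hat\theta_n-\theta_0\|\le C\{n\rho(g_0)^2\}^{-s/(2s+1)}.$$

Under the assumptions of Theorem 1, the two theorems give
$$R_n(\rho)\asymp\begin{cases}1,&0<\rho\le c_*\rho_n,\\(n\rho^2)^{-s/(2s+1)},&C_*\rho_n\le\rho\le c_*.\end{cases}\tag{3}$$
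Since $n\rho_n^2$ is a positive power of $n$, the risk falls by a power of $n$ while $\rho$ changes by a constant factor.

**Remark 1.** For fixed $g_0$, Theorem 2 gives the rate $n^{-s/(2s+1)}$. With no assumption on the eigenvalues, this is $n^{-(2\omega+1)/(4\omega+4)}$. Under (C1)–(C4) it improves on the bound of Liu et al. for every $\omega$ and $\kappa$, with or without delayed entry.

The next result shows that the location of the threshold is caused by bundling.

**Theorem 3 (One function known).** Let $\nu\ge1/2$, and let $\rho$ depend on $n$. Uniformly consistent estimation of $\theta_0$ over $\mathcal P(\rho)$ is possible in each of these cases:

(i) $\beta_0$ is known and $\rho\,(n/\sqrt{\log n})^{2\kappa/(4\kappa+1)}\to\infty$;

(ii) $g_0$ is known and $\rho\,n^{2\kappa/(4\kappa+2/s)}\to\infty$.

Because $0<1/s<1$, both exponents exceed $2\kappa/(4\kappa+1+1/s)$.

For example, take $\omega=\nu=1$ and $\kappa=3$. The threshold is $n^{-4/9}$, and estimation fails below it despite information of order at least $n^{11/27}$. If either function is known, variation of order $n^{-6/13}\log n$ suffices. For a fixed hazard the rate is $n^{-2/5}$, compared with the earlier bound $n^{-1/3}$.

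## 4 Concluding Remarks

The threshold has a simple interpretation. A hazard of amplitude $\rho$ can have $L\asymp\rho^{-1/\kappa}$ free oscillations, and aligning them means searching over a set of slopes of entropy $H\asymp L^{1/s}$. The threshold is the point at which $n\rho^2$ equals the geometric mean $\sqrt{LH}$. Above it, ignorance of the hazard does not affect the minimax rate.

The results have limits. The lower bounds use delayed entry, and we do not claim them for cohorts followed from the lower end of the error distribution. The rate in (3) is for the joint loss; we have not determined the rate for $\alpha_0$ alone above the threshold. The constant $\gamma$ is fixed, so hazards approaching a non-constant periodic function are not covered. Finally, Algorithm 1 uses the smoothness indices and searches exponentially large nets. It establishes attainability and is not intended as a practical method.

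## Appendix A. Proofs of Theorems

### A.1 Lemmas

The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on the constants in the conditions. In particular, they do not depend on $\eta$, on $C_*$, or on the constant $c_0$ below. We use standard concentration inequalities (Boucheron, Lugosi, and Massart, 2013), and the Fano and Varshamov–Gilbert lemmas (Tsybakov, 2009). Put $H=L^{1/s}$. For large $n$,
$$H\le L,\qquad L^2=o(n),\qquad 1/L\ge\epsilon_n,\qquad \rho_n\asymp L^{-\kappa},\qquad n\rho_n^2\asymp\sqrt{LH}.\tag{4}$$

Lemmas 1–3 assume (C1)–(C4). In them, and in the proofs of Theorems 2 and 3, we write $w=w_{g_0}$ and $\rho=\rho(g_0)>0$. Increments of $\lambda_0$ and $g_0$ on $[a,b]$ are comparable, because $|g_0|\le K$.

**Lemma 1.** The function $w$ is nondecreasing and subadditive, and $w(u)\le(1+u/u')w(u')$ for $u'>0$. Moreover,
$$\min(u,1)\rho\lesssim w(u)\le2\rho,\qquad w(u)\lesssim u\rho^{1-1/\kappa}.$$

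**Lemma 2.** (i) For $0<\epsilon\le1$, every $\epsilon$-separated subset of $(\Theta,\|\cdot\|)$ has log-cardinality $\lesssim\epsilon^{-1/s}$.

(ii) For large $n$, with probability at least $1-\exp(-cn\epsilon_n^2)$,
$$\gamma\|\theta\|-\epsilon_n/2\le\|\theta\|_n\le\|\theta\|+\epsilon_n/2\qquad\text{for all }\theta\in\Theta-\Theta .$$

**Lemma 3.** Let $\theta,\vartheta\in\Theta$, $\delta=\|\theta-\theta_0\|$ and $\epsilon=\|\vartheta-\theta_0\|$.

(i) There is $v_0\in\mathbb R^L$, determined by $g_0$ and $L$, with $|v_0|\lesssim1$ and
$$|EF(\theta,\vartheta)|\lesssim w(\delta),\qquad w(\delta)^2/\rho\lesssim|v_0^\top EF(\theta,\vartheta)|+w(1/L)+w(\epsilon).$$

(ii) We have
$$\|EG(\theta,\vartheta)\|_{J_1}\lesssim\rho\delta,\qquad \rho\delta\lesssim\|EG(\theta,\vartheta)\|_{J_1}+\rho\epsilon+\delta w(\delta).$$

**Lemma 4.** Consider the reference design.

(i) Conditions (C2) and (C3) hold whenever $\lambda_0\le2$ on $[a-3B,b+3B]$ and $\gamma$ is at most a constant depending on $p,a,b,B$. If $\|\beta\|_C>0$, then $\int\beta Z$ has a density bounded by $1/\|\beta\|_C$.

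(ii) For all small $\epsilon$ there is a set $\mathcal B(\epsilon)$ with $\log|\mathcal B(\epsilon)|\gtrsim\epsilon^{-1/s}$. Its elements satisfy $\|\beta\|_{(\omega)}\le B/2$ and $\|\beta\|_\infty\lesssim\epsilon^{\omega/s}$, and distinct elements satisfy $\epsilon\le\|\beta-\beta'\|_C\lesssim\epsilon$.

The least favorable hazards use random signs, as in Ingster and Suslina (2003). Fix a nonzero smooth function $\varphi$ with support in $(0,1)$. Let $J_0$ be the middle third of $J$, let $t_0$ be its left endpoint, and put $N=\lfloor L|J_0|\rfloor$. For $\tau\in\{\pm1\}^N$ and $\varrho=c_0L^{-\kappa}$, where $0<c_0\le1$, define
$$\Phi_\tau(t)=\frac\varrho L\sum_{j=0}^{N-1}\tau_j\varphi\{L(t-t_0)-j\},\qquad \lambda_\tau=1-\frac{\dot\Phi_\tau}{1+\Phi_\tau},\qquad g_\tau=\log\lambda_\tau .$$

**Lemma 5.** For large $n$ and every $\tau$,
$$1/2\le\lambda_\tau\le2,\qquad\|g_\tau\|_{(\kappa)}\lesssim c_0,\qquad\rho(g_\tau)\asymp\varrho,\qquad\|\dot g_\tau\|_{[a,b]}\asymp\varrho L .$$
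If $\gamma$ is at most a constant depending on $a,b,B$, then $g_\tau$ satisfies (C4) for a fraction $1-o(1)$ of the sign vectors.

### A.2 Proof of Proposition 1

(i) The function $h\mapsto\|g_0(\cdot+h)-g_0\|_J/|h|$ is continuous and positive on $0<|h|\le4B$. It tends to $\|\dot g_0\|_J>0$ at zero, so it is bounded below. Since $w_{g_0}(u)\le u\|\dot g_0\|_{[a,b]}$, Condition (C4) follows.

(ii) Given $U$, an uncensored residual has subdensity $\pi(t\mid U)\lambda_0(t)\ge\gamma e^{-K}$ on $[a,b]$. Write $\mu=\mu(U,(x,\beta))$. Then $E\mu=0$, so
$$E\{\dot g_0(t)\mu-\phi(t)\}^2\ge\dot g_0(t)^2E\mu^2\ge\gamma^2\dot g_0(t)^2|x|^2 .$$
Integration over $[a,b]$ gives the claim. ∎

### A.3 Proof of Theorem 1

We use the reference design and take $\gamma_0$ small enough for Lemmas 4 and 5. Let $P_0$ be the law of one observation when $\lambda_0\equiv1$. It does not depend on $\theta_0$.

*Step 1: the prior.* Fix $\alpha$ with $|\alpha|\le B/2$ and a constant function $\beta^\circ\in\{\pm B/4\}$. Let $j_n=\lfloor\log H/\log7.5\rfloor$. Then
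$$H8^{-j_n}\to0,\qquad H7^{-j_n}\to\infty,\qquad 16^{j_n}\le H^{7/5}\le L^{14/15},$$
where the last inequality uses $s\ge3/2$. Draw $\tau$ uniformly, and independently draw
$$\beta=\beta^\circ+\sum_{j=0}^{j_n}2^{-j-2}\beta_j,$$
with independent $\beta_j$ uniform on $\mathcal B(8\cdot16^j/L)$. Then $(\alpha,\beta)\in\Theta$, and $\|\beta-\beta^\circ\|_\infty\to0$ uniformly.

Let $(\tau',\beta')$ be an independent copy and put $S=L\|\beta-\beta'\|_C$. The possible values of $2^{-j-2}\beta_j$ are at least $2\cdot8^j/L$ apart. Given all the other variables, at most one value of $\beta_j$ therefore makes $S<8^j$. Since $16^{1/s}<7$, there is $c_1>0$ such that
$$P(S<8^j)\le\exp(-c_1H7^{-j}),\qquad 0\le j\le j_n.\tag{5}$$

*Step 2: the likelihood ratio.* Write $\mu=\mu(U,(\alpha,\beta))$ and $\mu'=\mu(U,(\alpha,\beta'))$, with the same $U$. The function $\Phi_\tau$ vanishes at $V-\mu$ and at $W-\mu$. Under $(\alpha,\beta,g_\tau)$,
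$$P(T>t\mid U)=e^{-(t-V)}\{1+\Phi_\tau(t-\mu)\}.$$
Hence the likelihood ratio of one observation with respect to $P_0$ is exactly
$$1+\varrho\Delta\sum_j\tau_j\psi_j(Y-\mu),\qquad \psi_j(t)=(\varphi/L-\dot\varphi)\{L(t-t_0)-j\}.$$
The product of the ratios for $(\tau,\beta)$ and $(\tau',\beta')$ has $P_0$-mean $1+\varrho^2\tau^\top A\tau'$, where
$$A_{jl}=E_U\int_V^We^{-(t-V)}\psi_j(t-\mu)\psi_l(t-\mu')\,dt .$$

The $\psi_j$ are uniformly bounded and are supported on disjoint intervals of length $1/L$. Every absolute row and column sum of $A$ is thus $\lesssim1/L$, and so $\|A\|_{\rm op}\lesssim1/L$.

The integral defining $A_{jl}$ vanishes unless $\mu-\mu'$ lies in a given interval of length $2/L$. By Lemma 4(i), $|A_{jl}|\lesssim L^{-1}\min(1,1/S)$. The Frobenius norm therefore satisfies
$$\|A\|_{\rm F}^2\le\max_{j,l}|A_{jl}|\sum_{j,l}|A_{jl}|\lesssim L^{-1}\min(1,1/S).\tag{6}$$

*Step 3: the second moment.* Put $z=n\varrho^2\le c_0^2\sqrt{LH}$. Then $z\|A\|_{\rm op}\lesssim\sqrt{H/L}\to0$. The inequality $\cosh x\le e^{x^2/2}$ allows us to replace first $\tau$ and then $\tau'$ by standard Gaussian vectors. For large $n$ this gives
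$$E_{\tau,\tau'}(1+\varrho^2\tau^\top A\tau')^n\le E_{\tau,\tau'}e^{z\tau^\top A\tau'}\le\det(I-z^2A^\top A)^{-1/2}\le\exp(z^2\|A\|_{\rm F}^2).$$
Let $\bar P$ be the mixture law of the sample. Using (6), splitting according to the first $j$ with $S<8^j$, and applying (5), we obtain
$$\begin{aligned}1+\chi^2(\bar P,P_0^n)&\le E\exp\{Cc_0^4H\min(1,1/S)\}\\&\le\exp(Cc_0^4H8^{-j_n})+\sum_{j=0}^{j_n}\exp\{(8Cc_0^4\,8^{-j}-c_17^{-j})H\}.\end{aligned}$$
Choose $c_0$ so that $8Cc_0^4\le c_1/2$ and $\|g_\tau\|_{(\kappa)}\le K$. The first term tends to 1. The sum is at most $\sum_{i\ge0}\exp(-c_1H7^{-j_n}7^i/2)$, which tends to 0. Thus the total variation distance between $\bar P$ and $P_0^n$ tends to 0.

*Step 4: proof of (i).* Condition the prior on the event that $g_\tau$ satisfies (C4). By Lemma 5, this changes $\bar P$ by $o(1)$ in total variation. For small $c_*$, the conditioned prior is supported on $\mathcal P(c_*\rho_n)$. On its support, Proposition 1(ii) bounds the eigenvalues of $nI(\alpha_0)$ below by a multiple of
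$$n\varrho^2L^2\asymp c_0^2\,n^{(5+1/s)/(4\kappa+1+1/s)}.$$

Let $\bar P_\pm$ be the mixtures built from $\pm(\alpha,\beta^\circ)$ with $|\alpha|=B/2$. Their total variation distance is $o(1)$. Every estimator therefore satisfies
$$\bar E_+|\hat\alpha-\alpha|+\bar E_-|\hat\alpha+\alpha|\ge B-o(1).$$
The estimator $\hat\alpha=0$ gives the matching upper bound. The same two-point argument bounds the risk for $\beta_0$ below by $\|\beta^\circ\|_C-o(1)$, and $\|\beta^\circ\|_C>0$.

*Step 5: proof of (ii).* Take $g_0(t)=d\{t-(a+b)/2\}$, with $d\asymp\rho$ chosen so that $\rho(g_0)=\rho$. For small $\rho$, Conditions (C1)–(C3) hold. Condition (C4) holds if $\gamma_0\le\{|J|/(b-a)\}^{1/2}$.

The Kullback–Leibler divergence between the one-observation laws with parameters $(0,\beta)$ and $(0,\beta')$ is $E\{\Delta(e^x-1-x)\}$, where $x=d\int(\beta-\beta')Z$. It is therefore $\lesssim\rho^2\|\beta-\beta'\|_C^2$.

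Let $\epsilon$ be a small multiple of $(n\rho^2)^{-s/(2s+1)}$, which tends to 0 uniformly over $\rho\ge\rho_n$. On $\mathcal B(\epsilon)$, the divergences between sample laws are $\lesssim n\rho^2\epsilon^2$, which is a small fraction of $\log|\mathcal B(\epsilon)|$. Fano's lemma gives a risk $\gtrsim\epsilon$. ∎

### A.4 Proof of Theorem 2

Condition on batch 0, and work on the event of Lemma 2(ii). For $\epsilon_n\le\epsilon\le1$, the net $\mathcal N(\epsilon)$ is then $\gamma\epsilon/2$-separated in $\|\cdot\|$ and has covering radius $\lesssim\epsilon$. In particular, $\log|\mathcal N(\epsilon)|\lesssim\epsilon^{-1/s}$. Let $\theta_j^*$ be a point of $\mathcal N_j$ nearest to $\theta_0$ in $\|\cdot\|_n$.

*Step 1: concentration of $Q$.* Fix $\theta,\vartheta\in\mathcal N_1$, and put $m=EF$ and $z_j=\mathbb P_jF-m$. For a unit vector $v$ we have $|v^\top F|\lesssim\sqrt L$. Also $E(v^\top F)^2\lesssim1$, because $e_\theta$ has a bounded conditional subdensity and $\Psi$ is orthonormal. Bernstein's inequality gives
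$$P\{|v^\top z_j|>C\sqrt{x/n}\}\le2e^{-x},\qquad 1\le x\le n/L.$$
Apply this with $x\asymp L$ on a $1/2$-net of the unit sphere, which has at most $5^L$ points. This yields $|z_1|\lesssim\sqrt{L/n}$. Next apply it with $x\asymp H$ to $m^\top z_1$ and, conditionally on batch 1, to $(m+z_1)^\top z_2$.

Lemma 3(i) gives $|m|\lesssim\rho$. By a union bound and (4), with probability $1-O(e^{-H})$,
$$\big|(\mathbb P_1F)^\top(\mathbb P_2F)-|m|^2\big|\lesssim\rho\sqrt{H/n}+\sqrt{LH}/n\lesssim\rho\rho_n\tag{7}$$
for all $\theta,\vartheta\in\mathcal N_1$.

*Step 2: screening.* Put $\zeta=(\rho_n/\rho)^{1/\kappa}\le C_*^{-1/\kappa}$ and $y(\theta)=w(\|\theta-\theta_0\|)/\rho$. Lemma 1 gives $w(1/L)\lesssim\zeta\rho$, and hence $y(\theta_1^*)\lesssim\zeta$. Combine (7) with Lemma 3(i), taking $\vartheta=\theta_1^*$ for the lower bound:
$$c\,y(\theta)^4-C\zeta\le Q(\theta)/\rho^2\le C\{y(\theta)^2+\zeta\},\qquad\theta\in\mathcal N_1.\tag{8}$$

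For large $n$, some point of $\mathcal N_1$ is at distance at least $B/4$ from $\theta_0$. There $y\gtrsim1$ by Lemma 1. Thus $\hat\rho\asymp\rho$ once $\zeta$ is small.

Given $\eta\in(0,1)$, choose $C_*$ so that $\zeta$ is at most a small multiple of $\eta$. Then (8) implies
$$\theta_1^*\in\mathcal S,\qquad y(\theta)\lesssim\eta^{1/4}\quad\text{for all }\theta\in\mathcal S.\tag{9}$$

*Step 3: refinement.* Condition also on batches 1 and 2. We have $\hat\epsilon\asymp(n\rho^2)^{-s/(2s+1)}$. By (9) and the triangle inequality, $\theta_2^*$ is a candidate in Step 3 of the algorithm.

The variables $G$ are bounded in $L_2(J_1)$, so $E\|\mathbb P_3G-EG\|_{J_1}\lesssim n^{-1/2}$. By the bounded differences inequality and a union bound, with probability at least $1-\exp(-\hat\epsilon^{-1/s})$,
$$\max_{\theta,\vartheta\in\mathcal N_2}\|\mathbb P_3G-EG\|_{J_1}\lesssim(\hat\epsilon^{-1/s}/n)^{1/2}\asymp\rho\hat\epsilon .$$
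By Lemma 3(ii), the criterion at $\theta_2^*$ is $\lesssim\rho\hat\epsilon$, and so is the criterion at $\hat\theta_n$. Put $\delta=\|\hat\theta_n-\theta_0\|$. The second inequality of Lemma 3(ii), with $\vartheta=\theta_2^*$, now gives
$$\rho\delta\lesssim\rho\hat\epsilon+\delta w(\delta).\tag{10}$$

Because $\hat\theta_n$ is a candidate, $\delta\le\|\theta-\theta_0\|+C/L+C\hat\epsilon$ for some $\theta\in\mathcal S$. If $\delta>2C\hat\epsilon$, then $\delta\le2\|\theta-\theta_0\|+2C/L$. Lemma 1 and (9) then give $w(\delta)\lesssim\eta^{1/4}\rho$. For small $\eta$, the last term of (10) can be absorbed into the left side. In either case $\delta\lesssim\hat\epsilon$.

The excluded events have total probability $O\{\exp(-n^c)\}$, and the loss is at most $2B$. Their contribution to the risk is negligible. ∎

### A.5 Proof of Theorem 3

(i) Replace $\Theta$ by its slice $\{\beta=\beta_0\}$. Take $H=\log n$ and $L=\lceil(n/\sqrt{\log n})^{2/(4\kappa+1)}\rceil$, and redefine $\rho_n=L^{-\kappa}$. The slice is finite-dimensional, so $\log|\mathcal N_1|\lesssim H$, and (4) still holds. Hence (8) holds with probability tending to one.

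(ii) Take $L=\lceil n^{1/(2\kappa+1/s)}\rceil$ and $H=L^{1/s}$, and redefine $\rho_n=L^{-\kappa}\asymp\sqrt{H/n}$. The vector $v_0$ of Lemma 3 is now known, so we may use
$$Q(\theta)=\max_{\vartheta\in\mathcal N_1}\{v_0^\top\mathbb P_1F(\theta,\vartheta)\}^2 .$$
Bernstein's inequality gives $|v_0^\top z_1|\lesssim\rho_n$ for all pairs, with probability tending to one. Lemma 3(i) again yields (8).

In both cases $\zeta\to0$ uniformly. By (8), a minimizer $\tilde\theta$ of $Q$ over $\mathcal N_1$ satisfies $y(\tilde\theta)^4\lesssim\zeta$. Lemma 1 gives $\|\tilde\theta-\theta_0\|\lesssim y(\tilde\theta)\to0$. ∎

## Appendix B. Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma 1

Subadditivity and $w\le2\rho$ follow from the triangle inequality. Monotonicity and subadditivity give $w(u)\le(1+u/u')w(u')$. Next,
$$2(b-a)\rho^2=\int_a^b\!\!\int_a^b\{g_0(t)-g_0(t')\}^2\,dt\,dt'\le2(b-a)\,w(b-a)^2 .$$
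Thus $w(b-a)\ge\rho$, and the lower bound on $w(u)$ follows.

For the last bound, cut $[a,b]$ into equal intervals of length $\ell\asymp\rho^{1/\kappa}$. Let $\bar g$ be the mean of $g_0$, and let $q$ be the piecewise Taylor polynomial of $g_0-\bar g$ of degree $\lceil\kappa\rceil-1$. Then $|g_0-\bar g-q|\lesssim\ell^\kappa$ and $|\dot g_0-\dot q|\lesssim\ell^{\kappa-1}$. On each interval $I$, equivalence of norms for polynomials gives $\|\dot q\|_I\lesssim\|q\|_I/\ell$. Consequently,
$$\|\dot g_0\|_{[a,b]}\lesssim\rho/\ell+\ell^{\kappa-1}\lesssim\rho^{1-1/\kappa}.$$
Finally, $w(u)\le u\|\dot g_0\|_{[a,b]}$. ∎

### B.2 Proof of Lemma 2

(i) By (C2), $\|\theta\|$ is equivalent to the $L_2(P)$-norm of $\mu(U,\theta)$. Let $E_j\subset L_2(P)$ be spanned by the coordinates of $X$, the first $2^j$ principal component scores of $Z$, and all variables $\int qZ$ with $q$ piecewise polynomial of degree less than $\omega$ on $2^j$ equal intervals. These spaces are nested and have dimension $\lesssim2^j$.

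For $\theta\in\Theta$, choose $q$ with $\|\beta-q\|_{[0,1]}\lesssim2^{-j\omega}$. The part of $\beta-q$ orthogonal to the first $2^j$ eigenfunctions has $\|\cdot\|_C$-norm $\lesssim2^{-j\nu}2^{-j\omega}$. Hence $\mu(U,\theta)$ is within $C2^{-js}$ of $E_j$, and its component in $E_j\ominus E_{j-1}$ has norm $\lesssim2^{-js}$, with $E_{-1}=\{0\}$.

For each $j\le k$, cover the range of that component to accuracy $2^{-ks}2^{j-k}$. The total error is $\lesssim2^{-ks}$. The total log-cardinality is $\lesssim\sum_{j\le k}2^j(1+k-j)\lesssim2^k$. This proves (i).

(ii) Both $U$ and $\Theta-\Theta$ are bounded in the Hilbert space $\mathbb R^p\times L_2[0,1]$. Symmetrization and contraction give
$$E\sup_{\theta\in\Theta-\Theta}\big|\,\|\theta\|_n-E|\mu(U,\theta)|\,\big|\lesssim n^{-1/2}=o(\epsilon_n).$$
Apply the bounded differences inequality, and use $\gamma\|\theta\|\le E|\mu(U,\theta)|\le\|\theta\|$. ∎

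### B.3 Proof of Lemma 3

Assume $\delta>0$, since otherwise both means vanish. Put
$$h=M-M',\qquad\tilde M=\mu(U,\theta-\vartheta),\qquad\tilde h=\tilde M-\tilde M'.$$
For $t\in J_1$, all the shifted arguments below lie in $[a,b]$. Jensen's inequality and (C2) give $E|h|\ge E|M|\ge\gamma\delta$, and $Eh^2\le2\delta^2$. The Paley–Zygmund inequality then gives $P(|h|\ge\gamma\delta/2)\ge\gamma^2/8$.

(i) Since $J_1+M'\supset J$, Condition (C4) implies $\|D\|_{J_1}\asymp w(|h|)$. By Lemma 1,
$$E\|D\|_{J_1}\lesssim w(\delta),\qquad E\|D\|_{J_1}^2\gtrsim w(\delta)^2 .$$
The first claim follows from (2) and Bessel's inequality.

Let $\bar\lambda$ be the mean of $\lambda_0$ on $[a,b]$. Define $v_0$ by requiring $f=\rho\,v_0^\top\Psi$ to be the histogram projection of $\lambda_0-\bar\lambda$. Then $|v_0|\lesssim1$. The double-integral identity in B.1, applied on each cell, gives $\|f-(\lambda_0-\bar\lambda)\|_{[a,b]}\lesssim w(1/L)$. Therefore
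$$\|f(\cdot+\tilde M)-f(\cdot+\tilde M')-D\|_{J_1}\lesssim w(1/L)+w(|M-\tilde M|)+w(|M'-\tilde M'|).$$
The right side has mean $\lesssim w(1/L)+w(\epsilon)$, because $E|M-\tilde M|\le\epsilon$. Using (2), $\gamma^2\le\Pi\le1$ and $\|D\|_{J_1}\lesssim\rho$, we obtain
$$\rho\,v_0^\top EF\ge\gamma^2E\|D\|_{J_1}^2-C\rho\{w(1/L)+w(\epsilon)\}.$$
This proves the second claim.

(ii) Let $\mathcal U$ be the set of absolutely continuous functions $u$ on $J_1$ that vanish at both endpoints and satisfy $\|\dot u\|_{J_1}\le1$. Since $\int\dot u\,\chi_e=u(e)$ and $\chi_e$ has mean zero, (2) gives
$$\|EG\|_{J_1}=\sup_{u\in\mathcal U}E\Big\{\mathrm{sgn}(\tilde h)\int_{J_1}u\Pi D\Big\}.$$
Let $k_u$ be the derivative of $u\Pi$. It has integral zero, and $\|k_u\|_{J_1}\lesssim1$ by (C3). Integration by parts yields
$$\int_{J_1}u\Pi D=-h\int_0^1\!\!\int_{J_1}k_u(t)\,\lambda_0(t+M'+xh)\,dt\,dx .$$
Put $\Lambda_u=-\int_{J_1}k_u\lambda_0$. Then
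$$|\Lambda_u|\lesssim\rho,\qquad\Big|\int_{J_1}u\Pi D-h\Lambda_u\Big|\lesssim|h|\,w(|M|+|M'|).$$
Since $w\le2\rho$, the first claim follows.

By Lemma 1 and $EM^2\le\delta^2$, the last bound has mean $\lesssim\delta w(\delta)$. Moreover, $|\mathrm{sgn}(\tilde h)h-|h||\le2|h-\tilde h|$, which has mean at most $4\epsilon$. Thus, for every $u\in\mathcal U$,
$$\|EG\|_{J_1}\ge E(|h|\Lambda_u)-C\rho\epsilon-C\delta w(\delta).\tag{11}$$

It remains to choose $u$. The function $\bar\Pi=E(|h|\Pi)/E|h|$ is $2K$-Lipschitz and takes values in $[\gamma^2,1]$. Let $\bar\lambda_1$ be the mean of $\lambda_0$ on $J_1$, and put $\rho_{J_1}=\|\lambda_0-\bar\lambda_1\|_{J_1}$. By (C4) and Lemma 1,
$$2\rho_{J_1}\ge\|\lambda_0(\cdot+B)-\lambda_0\|_J\gtrsim w(B)\gtrsim\rho .$$
For a small constant $c$, the function
$$u(t)=-\frac{c}{\rho_{J_1}\bar\Pi(t)}\int_{a+2B}^t(\lambda_0-\bar\lambda_1)$$
belongs to $\mathcal U$. It gives $E(|h|\Lambda_u)=c\rho_{J_1}E|h|\gtrsim\rho\delta$. Substitution in (11) completes the proof. ∎

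### B.4 Proof of Lemma 4

(i) The variable $\mu=\mu(U,\theta)$ is a sum of independent symmetric terms with kurtosis at most 3. Hence $E\mu^4\le3(E\mu^2)^2$, and Hölder's inequality gives $E|\mu|\ge(E\mu^2/3)^{1/2}$. Also
$$E\mu^2=|\alpha|^2/p+\|\beta\|_C^2\ge\|\theta\|^2/(p+1).$$
The other parts of (C2) hold by construction. On $[a,b]$, the at-risk probability is 2-Lipschitz and at least $\exp\{-2(b-a+3B)\}$. This gives (C3).

The law of $\int\beta Z$ is log-concave, being a weak limit of convolutions of uniform laws. A one-dimensional log-concave density with unit variance is bounded by 1 (Lovász and Vempala, 2007, Lemma 5.5). Rescaling gives the density bound.

(ii) Consider the functions $c\ell^{-\omega}\sum_{j<\ell}x_j\varphi(\ell t-j)$ with $x\in\{0,1\}^\ell$. For small $c$ they lie in the Hölder ball. The Varshamov–Gilbert lemma provides at least $2^{\ell/8}$ of them whose differences $f$ satisfy $\|f\|_{[0,1]}\gtrsim\ell^{-\omega}$. These differences also satisfy $\|\dot f\|_{[0,1]}\lesssim\ell\|f\|_{[0,1]}$.

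By integration by parts and Bessel's inequality,
$$\sum_{j>k}\Big(\int f\phi_j\Big)^2\lesssim k^{-2}\|\dot f\|_{[0,1]}^2 .$$
At least half of the energy of $f$ therefore lies in the first $C\ell$ coefficients. Hence $\|f\|_C\gtrsim\ell^{-\nu}\ell^{-\omega}=\ell^{-s}$. A suitable $\ell\asymp\epsilon^{-1/s}$ makes the family $\epsilon$-separated.

By Lemma 2(i), the family is covered by $\exp\{C(C'\epsilon)^{-1/s}\}$ balls of radius $C'\epsilon$. For a large constant $C'$, one ball contains at least $2^{\ell/16}$ members. Take these as $\mathcal B(\epsilon)$. ∎

### B.5 Proof of Lemma 5

On the $j$th cell, put $x=L(t-t_0)-j$. Taylor expansion gives
$$g_\tau(t)=-\varrho\tau_j\dot\varphi(x)+\varrho^2R_j(x).$$
Here $R_j$ vanishes outside the support of $\varphi$, and each of its derivatives is bounded uniformly in $j$, $\tau$ and large $n$. Since $\int\dot\varphi=0$ and $N\asymp L$, the four displayed bounds of the lemma follow. We also obtain $w_{g_\tau}(u)\lesssim\varrho\min(Lu,1)$.

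The remainder contributes $O\{\varrho^2\min(L|h|,1)\}$ to an increment of size $h$. For (C4), it therefore suffices to prove
$$\|\dot\Phi_\tau(\cdot+h)-\dot\Phi_\tau\|_J\gtrsim\varrho\min(L|h|,1).\tag{12}$$

For each $k\ge1$, the products $\tau_j\tau_{j+k}$ are independent signs. By Hoeffding's inequality, with probability $1-o(1)$,
$$\max_{k\ge1}\Big|\sum_j\tau_j\tau_{j+k}\Big|\le N^{2/3}.$$
Fix such a $\tau$, and let $\Gamma(x)=\int\dot\varphi(t+x)\dot\varphi(t)\,dt$. This function is smooth and vanishes for $|x|\ge1$. It has a unique maximum at 0, where $\ddot\Gamma(0)<0$. Consequently,
$$\Gamma(0)-\Gamma(x)\gtrsim\min(x^2,1),\qquad\sum_{k\ne0}|\Gamma(x-k)|\lesssim\min(x^2,1).$$
Expanding the product gives
$$\int_{\mathbb R}\dot\Phi_\tau(t+h)\dot\Phi_\tau(t)\,dt=\frac{\varrho^2N}{L}\Big[\Gamma(Lh)+O\{N^{-1/3}\min(L^2h^2,1)\}\Big].\tag{13}$$

If $|h|\le1/L$, the increment in (12) is supported in $J$ for large $n$, and (12) follows from (13). If $|h|>1/L$, then $\Gamma(Lh)=0$. In that case the square of the left side of (12) is at least
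$$\int_{\mathbb R}\dot\Phi_\tau^2-2\int_{\mathbb R}\dot\Phi_\tau(\cdot+h)\dot\Phi_\tau\gtrsim\varrho^2 .$$
This proves (12). ∎
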